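# A Short Proof of the Real-Hierarchy Bound for Robust PATL Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the transition probabilities of a stochastic multi-agent system are only partly known, a specification has to be checked against all their admissible values. Berthon, Katoen, Mittelmann and Murano placed this problem in $\Sigma_3^{\mathbb R}$ for Probabilistic ATL with arbitrarily many parameters and randomized, observation-based, bounded-memory strategies. We give a short, self-contained proof based on one pair of linear inequalities. The setting is that of their proof: a fixed set of agents, a unary memory bound, and fully informed opponents. For the problem as they define it, where strategies may depend on the parameter values, the bound improves to $\Pi_2^{\mathbb R}$. If one strategy must serve all values, the same argument gives $\Sigma_3^{\mathbb R}$. We also show that their two $\Sigma_2^{\mathrm P}$ bounds for deterministic strategies cannot hold as stated unless the polynomial hierarchy collapses, and we prove restricted versions of both.

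**Keywords:** robust verification, probabilistic ATL, theory of the reals

## 1 Introduction

Autonomous components increasingly share their environment with others whose goals differ from their own. Model checking can establish in advance what a group of such agents is able to guarantee. Alternating-time Temporal Logic (ATL) [1] expresses these guarantees, and its probabilistic extension PATL [8] attaches probability thresholds to them. The probabilities in a model are usually estimates, however, and a guarantee is useful only if it survives errors in those estimates.

Berthon, Katoen, Mittelmann and Murano [4] introduced robust model checking of PATL for coalitions with partial observation and bounded memory. Their most general result, Theorem 7.9, allows randomized strategies and any number of parameters, and gives membership in $\Sigma_3^{\mathbb R}$. For two special cases with deterministic strategies they state membership in $\Sigma_2^{\mathrm P}$.

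In this paper, we give a simpler proof of the general result. The difficulty is to describe an optimal reachability probability by polynomial constraints when the transition graph itself depends on unknown parameters, strategies and truth values. We treat this probability as a long-run average reward. Two classical inequalities then determine it, whatever the graph is.

The order of quantifiers needs care. The definition in [4] fixes the parameter valuation first; we call this the *pointwise* problem. The proofs in [4] choose the strategy first, which gives the *uniform* problem. For $\varepsilon$-perturbations they also let the perturbation vary along a play, which gives the *stepwise* problem. We treat all three.

| | Stated in [4] | Pointwise | Uniform | Stepwise |
|---|---|---|---|---|
| $\varepsilon$-perturbations (Thm. 3) | $\Sigma_2^{\mathrm P}$ (Thm. 7.6) | $\Pi_2^{\mathrm P}$-hard | in $\Delta_2^{\mathrm P}$ for $b=1$; $\Pi_2^{\mathrm P}$-hard for $b=2$ | in $\Delta_2^{\mathrm P}$ |
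| Fixed number of parameters (Thm. 4) | $\Sigma_2^{\mathrm P}$ (Thm. 7.8) | $\Pi_2^{\mathrm P}$-hard | $\Pi_2^{\mathrm P}$-hard; in $\Delta_3^{\mathrm P}$ | n/a |
| Any number of parameters (Thm. 5) | $\Sigma_3^{\mathbb R}$ (Thm. 7.9) | in $\Pi_2^{\mathbb R}$ | in $\Sigma_3^{\mathbb R}$ | n/a |

*Table 1: Overview, with $b$ the memory bound. Coalition strategies are deterministic in the first two rows and may be randomized in the last.*

**Contribution.** We prove Theorem 7.9 of [4] for all of PATL and for both the pointwise and the uniform problem, and we lower the pointwise bound by one level. As in the original proof, the set of agents is fixed, the memory bound is unary, and opponents are fully informed. The entire argument consists of Lemmas 1 and 2 and the proof of Theorem 5. It needs no graph analysis, no variables for the opponents' strategies, and no cited theorem.

We do not reprove the two $\Sigma_2^{\mathrm P}$ bounds as stated, because each of them would imply $\Sigma_2^{\mathrm P}=\Pi_2^{\mathrm P}$. The appendix proves this, together with the replacement bounds in Table 1. The main proof does not depend on the appendix.

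## 2 Related Work

We draw on work about strategic logics, uncertain Markov decision processes (MDPs), and average-reward optimization.

**Verification of Stochastic MAS.** The closest work is [4]. From its proof we keep the plan of quantifying over the truth values of subformulas and merging quantifier prefixes. Evaluating subformulas bottom-up with an NP oracle is standard under imperfect information [3, 17].

**Interval and Parametric MDPs.** Chen, Han and Kwiatkowska [7] compare perturbations chosen once with perturbations renewed at every step. Junges et al. [12] encode parametric reachability in the existential theory of the reals. Our treatment of a fixed number of parameters follows the polynomial-time analysis of parametric Markov chains in [11]. For a single agent with discounted rewards, Suilen and Pérez [20] prove that the existence of a robust randomized controller with a unary memory bound is $\Sigma_2^{\mathbb R}$-complete.

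**Certificates for MDPs.** Chatterjee et al. [6] certify reachability probabilities in arbitrary finite MDPs. They give separate certificates for upper and lower bounds on minima and maxima, using ranking functions for the lower bounds. We use instead the gain and bias of average-reward theory. Lemma 1 is classical: the equations go back to Howard [10], the expansion in its proof to Blackwell [5], and the final adjustment of the bias to Denardo and Fox [9]; see [14, Ch. 9]. Certificates for average rewards also appear in [2]. What we add is the application to robust PATL.

## 3 Preliminaries

As in [4], the finite sets $\mathrm{Ag}$ of agents, $\mathrm{Ac}$ of actions and $\mathrm{AP}$ of atomic propositions are fixed.

**Distributions.** $\mathrm{Dist}(Z)$ is the set of probability distributions on a finite set $Z$. For $p\in\mathrm{Dist}(Z)$ and $x\in\mathbb R^Z$, let $p\cdot x=\sum_z p(z)x(z)$.

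**Stochastic Systems.** A *system* has a finite set $\mathrm{St}$ of states, labeled with atomic propositions. In state $s$, agent $a$ receives an observation $\mathrm{obs}_a(s)$ and has a non-empty set of legal actions. A legal action profile $c$ leads to a successor drawn from $\delta(s,c)\in\mathrm{Dist}(\mathrm{St})$.

**Markov Models.** An *MDP* has a finite state set $Z$ and a finite non-empty set of *choices* $A(z)\subseteq\mathrm{Dist}(Z)$ for each $z$. A *policy* makes a choice at every step, possibly at random and depending on the past. It is *positional* if it makes one fixed choice at each state.

**Theory of the Reals.** $\Sigma_k^{\mathbb R}$ consists of the problems reducible in polynomial time to the truth of prenex sentences over $(\mathbb R,+,\cdot,\le)$ with $k$ alternating quantifier blocks, the first existential. $\Pi_k^{\mathbb R}$ is the dual class [16]. In particular, $\Pi_2^{\mathbb R}\subseteq\Sigma_3^{\mathbb R}$.

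## 4 General Strategies

Let $b$ be given in unary, and let $Q=\{1,\dots,b\}$ be the set of *modes*. A *$b$-bounded strategy* of agent $a$ consists of three tables, indexed by modes $q$ and observations $o$:

- $\mathit{start}_a(o)\in\mathrm{Dist}(Q)$ gives the initial mode;
- $\mathit{act}_a(q,o)\in\mathrm{Dist}(\mathrm{Ac})$ gives the action, which must be legal;
- $\Delta_a(q,o)\in\mathrm{Dist}(Q)$ gives the next mode.

It is *deterministic* if all entries are $0$ or $1$. A strategy $\sigma$ of a coalition $C$ has one such strategy for each member. Thus $\sigma$ is a vector of polynomially many reals, and the permitted vectors are described by a quantifier-free formula $\mathrm{Str}(\sigma)$.

The *opponents*, that is, the agents outside $C$, may randomize and have unbounded memory. They are *fully informed*: they see the history of states and of the coalition's modes.

*Remark.* These are the conventions under which the proofs in [4] operate. There, strategies have polynomial size, opponents have perfect information, and fixing a strategy and a valuation leaves an ordinary MDP. If $\mathit{start}$ and $\Delta$ are deterministic, the modes can already be computed from the history of states.

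## 5 Probabilistic ATL

Formulas are generated by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi,\qquad \psi::=\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi,$$
where $p\in\mathrm{AP}$, $C\subseteq\mathrm{Ag}$, $d\in[0,1]\cap\mathbb Q$ and ${\bowtie}\in\{<,\le,\ge,>\}$. Temporal operators have their usual meaning, and $\mathbf F\varphi$ abbreviates $\mathit{true}\,\mathbf U\,\varphi$.

A strategy of $C$ *wins* $\theta=\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ from $s$ if $\Pr_s(\psi)\bowtie d$ against all strategies of the opponents. The formula $\theta$ holds at $s$ if some $b$-bounded strategy wins it from $s$.

The event $\varphi_1\mathbf R\varphi_2$ is the complement of $\neg\varphi_1\,\mathbf U\,\neg\varphi_2$. We therefore eliminate $\mathbf R$ by reversing $\bowtie$ and replacing $d$ with $1-d$.

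## 6 Robustness

**Parametric Systems.** In a *parametric system* $\mathcal G$, transition probabilities are polynomials in real parameters, which are subject to polynomial constraints. Coefficients are rational and exponents are unary. A valuation $v$ is *well-defined* if it meets the constraints and makes every $\delta(s,c)$ a distribution. This is a quantifier-free condition $\mathrm{Val}(v)$, and we write $\mathcal G[v]$ for the resulting system. When the number of parameters is unrestricted, quotients and binary exponents can be simulated by fresh parameters and constraints.

An *$\varepsilon$-approximated system* is given by a nominal system and a rational $\varepsilon\in[0,1]$. Each row $\delta(s,c)$ ranges independently over the polytope
$$B(s,c)=\{p\in\mathrm{Dist}(\mathrm{St}):\|p-\delta_{\mathrm{nom}}(s,c)\|_\infty\le\varepsilon\}.$$

**Definition.** The input consists of $\mathcal G$, a state $s_0$, a formula $\varphi$ and the bound $b$.

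- The *pointwise problem* asks whether $\varphi$ holds at $s_0$ in $\mathcal G[v]$ for every well-defined $v$.
- The *uniform problem* asks whether $\varphi$ holds at $s_0$ when each coalition operator requires a single strategy that wins for all well-defined $v$.
- The *stepwise problem*, for $\varepsilon$-approximated systems, requires that strategy to win even if an adversary picks a new row from $B(s,c)$ at every step.

*Example.* Let two actions of agent 1 lead to $\mathit{goal}$ with probabilities $x$ and $1-x$, under the constraint $x(1-x)=0$. Then $\langle\!\langle 1\rangle\!\rangle^{\ge1}\mathbf X\,\mathit{goal}$ holds pointwise but not uniformly.

## 7 Robust Model Checking of PATL

We begin with reachability. Consider an MDP with an absorbing state $\mathit{win}$, and fix a sign $e\in\{1,-1\}$. Put $r(\mathit{win})=e$ and $r(z)=0$ elsewhere. Call $g,h\in\mathbb R^Z$ a *certificate* if, at every state $z$, the inequalities
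$$p\cdot g\ \ge\ g(z),\qquad r(z)+p\cdot h\ \ge\ g(z)+h(z)\tag{1}$$
hold for all $p\in A(z)$, and some $p\in A(z)$ makes both of them tight.

**Lemma 1.** *A certificate exists. For every certificate, $g(z)$ is the minimum of $e\Pr_z(\mathbf F\,\mathit{win})$ over all policies, and a positional policy attains it.*

*Proof.* Take a certificate, and let $z=Z_0,Z_1,\dots$ be the play under any policy. The first inequality gives $\mathbb E\,g(Z_k)\ge g(z)$. The second then gives
$$\mathbb E\,r(Z_k)\ \ge\ g(z)+\mathbb E\,h(Z_k)-\mathbb E\,h(Z_{k+1}).$$
Average over $k<n$ and let $n\to\infty$. The $h$-terms telescope and $\mathit{win}$ is absorbing, so $e\Pr_z(\mathbf F\,\mathit{win})\ge g(z)$. Equality holds throughout for a positional policy that makes tight choices.

For existence, let $t$ be a positive integer. The equations
$$(1+1/t)\,x_t(z)=r(z)+\min_{p\in A(z)}p\cdot x_t\tag{2}$$
define $x_t$ as the fixed point of a contraction, and $\|x_t\|_\infty\le t$. Some selection of minimizers, with transition matrix $P$, occurs for infinitely many $t$. For these $t$, the vector $x_t=((1+1/t)I-P)^{-1}r$ is a rational function of $t$ of at most linear growth. Hence $x_t=tg+h+O(1/t)$ for some $g,h$.

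Let $\alpha$ and $\beta$ be the left side minus the right side in the two inequalities (1), for given $z$ and $p$. Substituting the expansion into (2) gives $t\alpha+\beta+O(1/t)\ge0$, with equality for the selected choices. So $\alpha=\beta=0$ for the selected choices, and every choice satisfies either $\alpha>0$, or $\alpha=0$ and $\beta\ge0$. Replacing $h$ by $h+Kg$ turns $\beta$ into $\beta+K\alpha$. For large $K$ we obtain a certificate. ∎

Next we treat one coalition operator. A *labeling* $\ell$ assigns a bit $\ell_\chi(s)$ to each state subformula $\chi$ and each state $s$.

**Lemma 2.** *Given $\theta=\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ and a state $s$, one can construct in polynomial time quantifier-free formulas $\mathrm{Cert}(v,\sigma,\ell,g,h)$ and $\mathrm{Ok}(g)$ with the following property. For every well-defined $v$, strategy $\sigma$ and labeling $\ell$, these statements are equivalent:*

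1. *$\sigma$ wins $\theta$ from $s$ in $\mathcal G[v]$, with the operands of $\psi$ interpreted by $\ell$;*
2. *$\exists g,h\ (\mathrm{Cert}\wedge\mathrm{Ok})$;*
3. *$\forall g,h\ (\mathrm{Cert}\to\mathrm{Ok})$.*

*Proof.* We form the product MDP. Its states are the pairs $(u,q)\in\mathrm{St}\times Q^C$, an initial state $\iota$, and absorbing states $\mathit{win}$ and $\mathit{lose}$. From $\iota$ it moves to $(s,q)$ with probability $\prod_{a\in C}\mathit{start}_a(\mathrm{obs}_a(s))(q_a)$.

At $(u,q)$ there is one choice for each legal action tuple $c_{-C}$ of the opponents. With $o_a=\mathrm{obs}_a(u)$, one step of $\mathcal G[v]$ has distribution
$$T(u',q')=\sum_{\text{legal }c_C}\delta(u,c)(u')\prod_{a\in C}\mathit{act}_a(q_a,o_a)(c_a)\,\Delta_a(q_a,o_a)(q'_a).$$

- If $\psi=\mathbf X\chi$, the choice leads to $\mathit{win}$ with probability $\sum_{u',q'}T(u',q')\,\ell_\chi(u')$.
- If $\psi=\chi\,\mathbf U\,\chi'$, it leads to $\mathit{win}$ with probability $\ell_{\chi'}(u)$, and to $(u',q')$ with probability $\ell_\chi(u)(1-\ell_{\chi'}(u))\,T(u',q')$.

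The remaining probability goes to $\mathit{lose}$. This MDP has polynomial size, and its probabilities are explicit polynomials in $v,\sigma,\ell$. Strategies of the opponents induce policies that reach $\mathit{win}$ with probability $\Pr_s(\psi)$, and every positional policy arises in this way.

Take $e=1$ if ${\bowtie}\in\{\ge,>\}$ and $e=-1$ otherwise. Let $\mathrm{Cert}$ say that $(g,h)$ is a certificate, and let $\mathrm{Ok}$ be $e\,g(\iota)\bowtie d$. By Lemma 1 a certificate exists, and for every certificate, $e\,g(\iota)$ is the worst probability of $\psi$ that the opponents can attain. The equivalences follow. ∎

We now turn to arbitrary formulas. For the two special cases considered in [4] we have the following results, proved in the appendix.

**Theorem 3.** *Consider $\varepsilon$-approximated systems and deterministic coalition strategies.*

*(a) The stepwise problem is in $\Delta_2^{\mathrm P}\subseteq\Sigma_2^{\mathrm P}$. So is the uniform problem for $b=1$.*

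*(b) The pointwise problem is $\Pi_2^{\mathrm P}$-hard for $b=1$, and the uniform problem is $\Pi_2^{\mathrm P}$-hard for $b=2$.*

**Theorem 4.** *Consider a fixed number of parameters and deterministic coalition strategies.*

*(a) The uniform problem is in $\Delta_3^{\mathrm P}$. It is in $\Sigma_2^{\mathrm P}$ for formulas $\langle\!\langle C\rangle\!\rangle^{\bowtie d}\psi$ with no coalition operator in $\psi$.*

*(b) The pointwise and uniform problems are $\Pi_2^{\mathrm P}$-hard for one parameter and $b=1$.*

Our main theorem needs only Lemma 2.

**Theorem 5.** *For any number of parameters and randomized (or deterministic) $b$-bounded coalition strategies, the pointwise problem is in $\Pi_2^{\mathbb R}\subseteq\Sigma_3^{\mathbb R}$ and the uniform problem is in $\Sigma_3^{\mathbb R}$.*

*Proof.* For each coalition subformula $\theta$ and state $s$, define $\mathrm{Can}_{\theta,s}$ from the formulas of Lemma 2:
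$$\begin{aligned}
\text{pointwise:}\quad&\exists\sigma,g,h\ \big(\mathrm{Str}\wedge\mathrm{Cert}\wedge\mathrm{Ok}\big),\\
\text{uniform:}\quad&\exists\sigma\ \forall v,g,h\ \big(\mathrm{Str}\wedge(\mathrm{Val}\wedge\mathrm{Cert}\to\mathrm{Ok})\big).
\end{aligned}$$
Let $\mathrm{Lab}$ state that $\ell$ is $\{0,1\}$-valued, that it respects the atomic propositions, $\neg$ and $\vee$, and that $\ell_\theta(s)=1\leftrightarrow\mathrm{Can}_{\theta,s}$ for all $\theta$ and $s$.

The formula $\mathrm{Can}_{\theta,s}$ mentions only labels of proper subformulas of $\theta$. By Lemma 2 and induction on subformulas, the unique solution of $\mathrm{Lab}$ is the true labeling. In the pointwise case this holds for each well-defined $v$. The two problems are therefore expressed, respectively, by the polynomial-size sentences
$$\forall v,\ell\ \big(\mathrm{Val}\wedge\mathrm{Lab}\to\ell_\varphi(s_0)=1\big)\qquad\text{and}\qquad\exists\ell\ \big(\mathrm{Lab}\wedge\ell_\varphi(s_0)=1\big).$$

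Expand the equivalences, push negations inward, and give each copy of $\mathrm{Can}$ its own bound variables. No copy lies inside another, so their prefixes can be interleaved freely. In the first sentence each copy has prefix $\forall$ or $\exists$, and both fit into $\forall\exists$. In the second each copy has prefix $\exists\forall$ or $\forall\exists$, and both fit into $\exists\forall\exists$. ∎

## 8 Discussion

The proof of Theorem 7.9 in [4] cites the optimality of positional policies and quantifies over them. It does not write out the arithmetic formula that compares the resulting probability with $d$. The Bellman equations alone do not supply that formula. They have spurious solutions unless the states of probability zero are identified, and those states vary with $v$, $\sigma$ and $\ell$. The usual remedy is to encode a graph analysis, for instance by ranking functions [6].

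The inequalities (1) replace the optimality theorem, the quantifiers over policies and the graph analysis. A single sign accounts for all four comparison operators. Since every certificate gives the exact value, it can be quantified either existentially or universally. The existential form yields the pointwise bound, which the strategy-first sentence in [4] does not address.

The lower bounds also show where the arguments for $\Sigma_2^{\mathrm P}$ break down, apart from the order of quantifiers. With memory, one perturbed row is shared by several product states, so the product is not an interval MDP. With few parameters, the worst policy still depends on the valuation, so it cannot be guessed once for all valuations as in the proof of [4, Thm. 7.2].

## 9 Conclusion

The general upper bound for robust PATL follows from one average-reward certificate and a labeling of subformulas. For the problem as defined in [4], two quantifier blocks suffice. We have not determined the exact complexity of the problems in Table 1, nor treated opponents from whom a randomized memory is hidden.

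## A Appendix

### A.1 Proof of Theorem 3(a)

We use a standard fact [18, Ch. 10]. Suppose a non-empty polyhedron in $\mathbb R^n$ is defined by finitely many rational inequalities of at most $k$ bits each. Then it contains a point of bit size polynomial in $n$ and $k$, and all its vertices have such size, regardless of the number of inequalities.

Fix $\theta$, $s$, the labels of the proper subformulas of $\theta$, and a deterministic $\sigma$. In the MDP of Lemma 2, a choice at $(u,q)$ now determines the whole action profile $c$, and its distribution is an affine function of the row $\delta(u,c)$. Replace this choice by one choice for each vertex of $B(u,c)$. All other rows are mixtures of vertices. By Lemma 1, $\sigma$ wins stepwise if and only if this MDP has a certificate satisfying $\mathrm{Ok}$.

Once the tight vertices are selected, the certificate conditions form a linear system with polynomially many unknowns, each constraint having polynomial bit size. Hence a certificate of polynomial size exists. Guess $\sigma$, the tight vertices and $(g,h)$. Check $\mathrm{Ok}$ and tightness directly, and check (1) by minimizing linear functions over each $B(u,c)$. This decides $\theta$ at $s$ in NP. Labeling bottom-up with an NP oracle gives $\Delta_2^{\mathrm P}$.

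If $b=1$, each row is used at only one state of the MDP. The worst positional policy is then realized by a single valuation, so the stepwise and uniform problems coincide. ∎

### A.2 Proof of Theorem 4(a)

Let $m$ be the number of parameters, and fix $\theta$, $s$ and the labels of the proper subformulas. By Lemma 1, $\theta$ holds if and only if there is a deterministic $\sigma$ such that every positional policy satisfies
$$\forall v\ \big(\mathrm{Val}(v)\to\Pr\nolimits_\iota(\mathbf F\,\mathit{win})\bowtie d\big).\tag{3}$$
Both $\sigma$ and the policy are polynomial-size tables. Let $P(v)$ be the matrix of the Markov chain they induce. Apply the proof of Lemma 1 to this chain with $e=1$. It shows that the probability in (3) is the limit, as $t\to\infty$, of the $\iota$-entry of
$$x_t/t=((t+1)I-tP(v))^{-1}r.$$

By Cramer's rule, this entry is a quotient of two determinants. They are polynomials of polynomial degree in $m+1$ variables, so interpolation computes them in polynomial time. Writing out the definition of the limit turns (3) into a sentence with $m+4$ quantified variables. Sentences over the reals with a fixed number of quantified variables are decidable in polynomial time [15]. Hence one operator is decided in $\Sigma_2^{\mathrm P}$, and bottom-up labeling gives $\Delta_3^{\mathrm P}$. ∎

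### A.3 Reading Bits from One Parameter

For $a\in\{\pm1\}^n$, put $v_a=\sum_j a_j2^{-j}$. These numbers are distinct and lie in $[-1,1]$. The next construction uses the relation between iterated folding and squaring, familiar from [21]. Obtaining hardness from a single quadratic term goes back to [13].

**Lemma 6.** *Given $n$, $i\le n$ and $\tau\in\{\pm1\}$, one can build in time polynomial in $n$ an MDP with one parameter $v\in[-1,1]$ whose minimal probability of reaching $\mathit{goal}$ is at least $1/2$. Equality holds if and only if $v=v_a$ for some $a$ with $a_i=\tau$.*

*Proof.* Let $w_0=1$, and let $w_1>\dots>w_{n-1}$ list the numbers $2^{-j}$ with $1\le j\le n$ and $j\ne i$. Put
$$u_0=v-\tau2^{-i},\qquad u_k=|u_{k-1}|-w_k.$$
Each weight exceeds the sum of the later ones. By backward induction, $u_{n-1}=0$ if and only if $u_0$ has the form $\pm w_1\pm\dots\pm w_{n-1}$. It thus suffices to build a state whose *value*, meaning its minimal probability of reaching $\mathit{goal}$, is $\frac12+\eta u_{n-1}^2$ for some $\eta>0$.

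The functions $f_k^\pm=u_k^2\pm2w_ku_k$ satisfy
$$f_k^+=u_{k-1}^2-w_k^2,\qquad f_k^-=\min_\pm\big(u_{k-1}^2\pm4w_ku_{k-1}\big)+3w_k^2.$$
Since $4w_k\le2w_{k-1}$, the functions $u_{k-1}^2$ and $u_{k-1}^2\pm4w_ku_{k-1}$ are convex combinations of $f_{k-1}^+$ and $f_{k-1}^-$ with constant rational weights.

We build states of values $\frac12+\eta_kf_k^\pm$, where $\eta_k=2^{-k}/12$. For $k=0$ these values are polynomials in $v$ with range in $[0,1]$, so a single transition to $\mathit{goal}$ or to a sink suffices. In the inductive step, random transitions form the convex combinations and a choice forms the minimum. To add a constant $\gamma$, toss a fair coin between the state built so far and a state of value $\frac12+\eta_{k-1}\gamma$. This also halves the scale. Each level needs a constant number of states. Finally, averaging the two states of level $n-1$ gives $\frac12+\eta_{n-1}u_{n-1}^2$. ∎

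### A.4 Proof of Theorems 3(b) and 4(b)

We reduce from the $\Pi_2^{\mathrm P}$-complete problem of deciding $\forall y\,\exists z\,\Phi(y,z)$, where $\Phi$ is a 3-CNF with $M$ clauses [19]. Truth values are identified with signs. Two agents, three actions and four propositions suffice.

All four reductions share a skeleton. It has an initial state, one state per clause, one state per literal, and absorbing states $\mathit{goal}$ and $\mathit{sink}$. The initial state leads to a uniformly random clause, where one of the agents selects a literal of that clause.

One block of variables is *played*. The two literals of a played variable give agent 1 the same observation, and there agent 1 announces a value for the variable. The other block is *read* from the valuation. Unless stated otherwise, observations are distinct and agents have a single legal action.

**Pointwise Problems.** Here $z$ is played, $y$ is read, and $b=1$. Agent 1 selects the literal. A played literal leads to $\mathit{goal}$ if the announcement makes it true, and to $\mathit{sink}$ otherwise. Both literals of a read variable $x$ lead to a new state $t_x$. A valuation $v$ determines an assignment $y(v)$, in which $x$ is true exactly when the following formula $\mathit{bit}$ holds at $t_x$.

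- For perturbations, take $\varepsilon=1/(10M^2)$. Nominally, $t_x$ leads to $\mathit{goal}$ and $\mathit{sink}$ with probability $1/2$ each. Let $\mathit{bit}=\langle\!\langle\emptyset\rangle\!\rangle^{>1/2}\mathbf X\,\mathit{goal}$.
- For one parameter, $t_x$ starts the MDP of Lemma 6 for $x$ and $\tau=-1$, controlled by agent 2. Let $\mathit{bit}=\langle\!\langle\emptyset\rangle\!\rangle^{>1/2}\mathbf F\,\mathit{goal}$, and read $\varepsilon$ as $0$ below.

In both cases every assignment equals $y(v)$ for some $v$.

Label the initial state, the clauses and the played literals with $\mathit{live}$. Label the read literals with $\mathit{pos}$ or $\mathit{neg}$ according to their sign. Put
$$\mathit{good}=\mathit{goal}\vee\big(\mathit{pos}\wedge\langle\!\langle\emptyset\rangle\!\rangle^{>1/2}\mathbf X\,\mathit{bit}\big)\vee\big(\mathit{neg}\wedge\langle\!\langle\emptyset\rangle\!\rangle^{>1/2}\mathbf X\,\neg\mathit{bit}\big).$$
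A read literal moves to $t_x$ with probability at least $1-\varepsilon>1/2$. It therefore satisfies $\mathit{good}$ exactly when $y(v)$ makes it true. The formula to be checked is
$$\langle\!\langle1\rangle\!\rangle^{\ge1-1/(2M)}(\mathit{live}\ \mathbf U\ \mathit{good}).$$

If some $z$ satisfies $\Phi(y(v),z)$, agent 1 announces $z$ and selects true literals. This succeeds with probability at least $1-(M+2)\varepsilon>1-1/(2M)$. Otherwise, the announcements of any memoryless deterministic strategy form an assignment that falsifies some clause. The strategy then fails with probability at least $(1/M-\varepsilon)(1-\varepsilon)^2>1/(2M)$. So the formula holds for all $v$ if and only if $\forall y\,\exists z\,\Phi$.

**Uniform Problem with One Parameter.** Now $y$ is played, $z$ is read, and $b=1$. Agent 2 selects the literal. A played literal leads to $\mathit{goal}$ if made false. If made true, it leads to $\mathit{goal}$ and $\mathit{sink}$ with probability $1/2$ each. A read literal starts the MDP of Lemma 6 for its variable and sign, controlled by agent 2.

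A strategy of agent 1 is an assignment $y$. The minimal probability of reaching $\mathit{goal}$ is the average, over clauses, of the least value of a literal in the clause. All these values are at least $1/2$. By Lemma 6, the read literals of value $1/2$ are those true under $z$ if $v=v_z$, and there are none if $v$ is not of this form. So some $v$ makes the average equal to $1/2$ if and only if $\exists z\,\Phi(y,z)$. Hence $\neg\langle\!\langle1\rangle\!\rangle^{>1/2}\mathbf F\,\mathit{goal}$ holds uniformly if and only if $\forall y\,\exists z\,\Phi$.

**Uniform Problem with Perturbations.** Again $y$ is played, $z$ is read, and agent 2 selects the literal. Now $b=2$, and all clauses look alike to agent 1. A played literal leads to $\mathit{goal}$ if made false and to $\mathit{sink}$ if made true. Both literals of a read variable $x$ lead to a state $t_x$.

Let $N>M$ be the number of states so far, and put $\varepsilon=1/(2N)$. Add $N$ *answer states* of each sign, all looking alike to agent 1. Nominally, $t_x$ leads to each answer state with probability $\varepsilon$. There agent 1 names a sign. The play moves to $\mathit{sink}$ if this is the sign of the state, and to $\mathit{goal}$ otherwise.

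Suppose some $y$ makes $\Phi(y,\cdot)$ unsatisfiable. Let agent 1 announce $y$, store the sign of the read literal it visits, and name that sign at the answer state. Fix any valuation. From $t_x$, the non-answer states receive probability at most $N\varepsilon=1/2$, so some answer state has positive probability. Let $z_x$ be its sign. Some clause is false under $(y,z)$. All nominal edges not leaving a state $t_x$ have probability at least $1/M>\varepsilon$, so they survive. That clause is therefore reached with positive probability, and each of its literals leads to $\mathit{goal}$ with positive probability.

Conversely, suppose $\forall y\,\exists z\,\Phi$, and fix a deterministic strategy of agent 1. Since clauses look alike, its announcements along nominal plays form an assignment $y$. For the same reason, the sign it names is a function $\nu(\lambda)$ of the read literal $\lambda$ visited. Choose $z$ satisfying $\Phi(y,z)$. For each read variable $x$, let $\lambda$ be its literal that is true under $z$. Perturb the row of $t_x$ to put probability $2\varepsilon$ on each answer state of sign $\nu(\lambda)$, and keep all other rows nominal. If agent 2 always selects a true literal, $\mathit{goal}$ is never reached.

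Hence $\neg\langle\!\langle1\rangle\!\rangle^{>0}\mathbf F\,\mathit{goal}$ holds uniformly if and only if $\forall y\,\exists z\,\Phi$. ∎
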